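\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Beyond the Neural Tangent Kernel: \\ Three Labels Control a Deep Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the infinite-width limit, an artificial neural network (ANN) trained on $N$ inputs stays in an $N$-dimensional affine space of functions, determined by its initialization and by the Neural Tangent Kernel (NTK). This holds whatever errors are back-propagated during training. We prove that at finite width no such constraint survives. For fully connected networks of any depth and widths, with a nonlinearity such as $\tanh$, the sigmoid or SiLU, a fixed generic set of $n_0+3$ inputs in $\R^{n_0}$ suffices to train almost any parameter vector exactly into almost any other.

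We then turn to least-squares regression with a deep overparametrized network and a generic dataset of arbitrary size. We show that an arbitrarily small and temporary perturbation of only three labels can make gradient flow converge arbitrarily close to any prescribed nondegenerate global minimum. Three labels can thus dictate the weights of all layers, the NTK and the test predictions, whereas in the infinite-width limit the same kind of perturbation leaves no trace. The proofs continue the training dynamics to complex time and analyze the poles of the network along it.
\end{abstract}

\section{Introduction}
Jacot, Gabriel and Hongler \cite{JGH} showed that the training of a wide artificial neural network (ANN) is governed by the Neural Tangent Kernel (NTK), which becomes deterministic and constant in the infinite-width limit. Their theorem is not restricted to the descent of a fixed cost. It covers general \emph{training directions}, that is, time-dependent choices of the errors back-propagated from the training inputs. As a consequence, an infinitely wide network has no memory of how it was trained: its predictions depend only on its initialization and on its current outputs on the dataset. This is what turns the limit into a theory of generalization. It is natural to ask how much of this rigidity remains at finite width. Which networks can be reached by training on a given dataset?

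The answer depends on the Lie brackets of the gradients of the outputs. This was pointed out for matrix factorization in \cite{Gunasekar}, and models whose gradients commute were shown to perform mirror descent in \cite{LWLA}. Brackets were used in \cite{Marcotte} to count the conservation laws of linear and ReLU networks, and orbits were used in \cite{Zhao} to classify the invariant manifolds of networks with one hidden layer. Such manifolds have recently been proposed as an explanation for the loss of plasticity \cite{Joudaki}. The laws and manifolds of \cite{Marcotte,Zhao} are those common to all datasets, so that the gradients at all inputs are available to rule them out. For one dataset there are only $N$ gradients, while the number $P$ of parameters may be arbitrarily larger. To our knowledge, the reachable set of a deep network with a standard smooth nonlinearity has not been determined in this situation.

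It is also known that independent label noise makes the parameters drift along the set of global minima, towards flatter ones \cite{Blanc,Damian,LWA}, and that a learner can be influenced by choosing its labels \cite{Liu} or the order of its examples \cite{Shumailov}. We will see that for perturbations chosen on purpose, there is no restriction at all on where the drift can lead.

\subsection{Contribution}
We study fully connected networks of finite width, in the parametrization of \cite{JGH}.
\begin{itemize}
\item We show that on $n_0+3$ generic inputs, every continuous path in parameter space can be followed, up to any precision, by a suitable training direction (Theorem \ref{thm:free}). The number of inputs does not depend on the depth or on the widths, and $n_0$ inputs never suffice. In particular there is no conservation law and no invariant hypersurface, not even one tailored to the dataset.
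\item For least-squares regression on a dataset of any size, we show that perturbing three labels by at most $\delta$ can lead gradient flow to any nondegenerate global minimum, up to any precision, for any $\delta>0$ (Theorem \ref{thm:three}). The other examples keep their true labels and are trained on as usual.
\item We obtain these results without computing brackets of high order. We follow the gradient at one input in complex time, until the network becomes singular at another input. The use of poles accumulating from layer to layer is borrowed from Fefferman's work on identifiability \cite{Fefferman} (see also \cite{Vlacic}), where the complex variable is the input. Here the inputs are fixed, and the training time takes over this role.
\end{itemize}

\section{Neural networks}\label{sec:networks}
We consider layers $0,\ldots,L$ of widths $n_0,\ldots,n_L$, with $L\ge2$ and $n_L=1$. Given $\beta>0$, the preactivations $h^{(\ell)}$ and the activations $\alpha^{(\ell)}$ are
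\[
\alpha^{(0)}=x,\qquad h^{(\ell+1)}=\frac{1}{\sqrt{n_\ell}}W^{(\ell)}\alpha^{(\ell)}+\beta b^{(\ell)},\qquad \alpha^{(\ell)}=\sigma(h^{(\ell)}),
\]
and the network function is $f_\theta=h^{(L)}$. The parameter $\theta\in\R^P$ consists of the blocks $\theta^{(\ell)}=(W^{(\ell)},b^{(\ell)})$, $0\le\ell\le L-1$. We call $\theta^{(L-1)}$ the \emph{readout} and the other blocks the \emph{hidden parameters}. For $z\in\R^n$ we write $\hat z=(z/\sqrt n,\beta)$, so that a neuron with incoming weights and bias $w$ has preactivation $w\cdot\hat z$. In particular $f_\theta(x)=\theta^{(L-1)}\cdot\varphi(x)$, where $\varphi(x)=\hat\alpha^{(L-1)}(x)$ is the \emph{feature vector}.

Throughout the paper, $\sigma:\R\to\R$ is assumed to be \emph{admissible}, in the following sense. It extends to a meromorphic function on $\C$, its set of poles $\Pol$ is infinite, and the directions $\zeta/|\zeta|$ have finitely many limit points as $\zeta\to\infty$ in $\Pol$.

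\begin{rem}
The functions $\tanh x$, $1/(1+e^{-x})$ (sigmoid), $x/(1+e^{-x})$ (SiLU) and $x\tanh(\log(1+e^x))$ (Mish) are admissible, with limit directions $\pm i$. So is the usual $\tanh$ implementation of GELU, with six limit directions. Some assumption on $\sigma$ is needed: for a linear or ReLU network, the difference between the squared norms of the incoming and outgoing parameters of a neuron is conserved \cite{Du}.
\end{rem}

\section{Training directions}\label{sec:directions}
Fix inputs $x_1,\ldots,x_N\in\R^{n_0}$ and consider the vector fields $X_i(\theta)=\nabla_\theta f_\theta(x_i)$. The NTK on the dataset is their Gram matrix $\Theta=(X_i\cdot X_j)_{i,j}$. Following \cite{JGH}, training along a direction $d_t\in\R^N$ means solving
\begin{equation}\label{eq:train}
\partial_t\theta=\frac1N\sum_{i=1}^N d_{t,i}\,X_i(\theta).
\end{equation}
This is also the gradient flow of the least-squares cost with the time-dependent labels $f_{\theta(t)}(x_i)+d_{t,i}$.

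The bracket of two vector fields is $[Y,Y']=DY'\,Y-DY\,Y'$. By the \emph{brackets} of a family of fields, we mean these fields together with all their iterated brackets. We will use the Chow--Rashevskii theorem \cite{Agrachev}: if the brackets of a family of smooth fields on a connected manifold span every tangent space, then any two points are joined by finitely many pieces of integral curves of the family, run forwards or backwards.

\subsection{The infinite-width limit}\label{sec:limit}
The limit of \cite{JGH} provides the point of comparison. There the kernel $\Theta_\infty$ is constant, and \eqref{eq:train} becomes
\[
f_t=f_0+\frac1N\sum_{i=1}^N\Theta_\infty(\cdot,x_i)\int_0^t d_{s,i}\,ds .
\]
If $\Theta_\infty$ is positive definite on the dataset, the $N$ integrals are determined by the values $f_t(x_i)-f_0(x_i)$. Two trainings with the same initialization that end with the same outputs on the dataset therefore end with the same function. In particular, a temporary change of the labels has no effect on the limit of least-squares regression.

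\section{Reachable networks}\label{sec:reach}
From now on we assume that $N\ge n_0+3$. ``Almost every'' refers to the Lebesgue measure.

\subsection{Brackets}
To treat regression as well, we allow the outputs at a set $J$ of inputs to be clamped. We consider two settings:
\begin{description}
\item[(F)] the depth and widths are arbitrary, $I=\{2,\ldots,N\}$ and $J=\emptyset$;
\item[(C)] $L\ge4$, all hidden widths are at least $3$, $n_{L-1}\ge N$, $I=\{2,3\}$ and $J=\{4,\ldots,N\}$.
\end{description}
Let $U\subset\R^P$ be the open set where $\Theta_J=(X_j\cdot X_l)_{j,l\in J}$ is invertible. The level sets
\[
M_y=\{\theta\in U: f_\theta(x_j)=y_j\text{ for all }j\in J\}
\]
are manifolds of dimension $P-|J|$. The orthogonal projection onto their tangent space $\T(\theta)$ is
\[
\Pi=Id-\sum_{j,l\in J}X_j\,(\Theta_J^{-1})_{jl}\,X_l^T,
\]
and we set $Y_i=\Pi X_i$. In setting (F), we simply have $M_y=\T=\R^P$ and $Y_i=X_i$.

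The main step, proven in Appendix \ref{app:rank}, is that a few fields generate all directions. In setting (C), two fields are enough.

\begin{prop}\label{prop:rank}
In settings (F) and (C), for almost every $(x_2,\ldots,x_N)$, the brackets of $(Y_i)_{i\in I}$ span $\T(\theta)$ at every $\theta\in U$ outside the zero set of a nonzero real-analytic function on $\R^P$.
\end{prop}

This zero set might contain walls that no trajectory can cross. The input $x_1$ has been kept in reserve to exclude them (see Appendix \ref{app:walls}). We write $\mathcal H^k$ for the $k$-dimensional Hausdorff measure.

\begin{prop}\label{prop:walls}
In settings (F) and (C), let $Z$ be the closed subset of $U$ where the brackets of $(Y_i)_{i\in I\cup\{1\}}$ do not span $\T$. For almost all inputs and labels, $Z$ is Lebesgue-null and $\mathcal H^{P-|J|-1}(Z\cap M_y)=0$.
\end{prop}

\subsection{Training}
Our first theorem describes the trajectories of \eqref{eq:train} at finite width.

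\begin{thm}\label{thm:free}
Consider a network of any depth $L\ge2$ and any widths, with an admissible nonlinearity. For almost every choice of $N\ge n_0+3$ inputs, there is a closed set $Z\subset\R^P$ with $\mathcal H^{P-1}(Z)=0$ such that the following holds. For any continuous path $\gamma:[0,1]\to\R^P$ with $\gamma(0)\notin Z$ and any $\varepsilon,\delta>0$, there are a time $T$ and a piecewise constant direction with $|d_{t,i}|\le\delta$ such that the solution of \eqref{eq:train} started at $\gamma(0)$ satisfies
\[
|\theta(t)-\gamma(t/T)|\le\varepsilon\qquad\text{for all }t\in[0,T].
\]
If $\gamma(1)\notin Z$, one can moreover obtain $\theta(T)=\gamma(1)$.
\end{thm}

A Gaussian initialization avoids $Z$ almost surely. The theorem implies that a continuous function of $\theta$ which is conserved for all training directions on this one dataset is constant. It also implies that every invariant submanifold of positive codimension, such as a manifold of cloned neurons \cite{Joudaki}, lies in $Z$.

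\begin{rem}
The number of inputs is optimal up to an additive $2$. If $N\le n_0$, some $v\ne0$ is orthogonal to all the $\hat x_i$, and $w\cdot v$ is conserved for every neuron $w$ of the first layer.
\end{rem}

\section{Least-squares regression}\label{sec:regression}
Theorem \ref{thm:free} lets us choose the errors at all inputs. We now fix labels $y\in\R^N$ and only allow a small perturbation $u(t)\in\R^N$ of them:
\begin{equation}\label{eq:ls}
\partial_t\theta=\frac1N\sum_{i=1}^N\bigl(y_i+u_i(t)-f_\theta(x_i)\bigr)X_i(\theta).
\end{equation}
The \emph{nondegenerate global minima} of the unperturbed cost form a manifold of dimension $P-N$,
\[
\M=\{\theta: f_\theta(x_i)=y_i\text{ for all }i,\ \Theta(\theta)\text{ is positive definite}\}.
\]
Let $\mathcal B$ be the set of initializations from which the unperturbed flow converges to a point of $\M$. This is the behavior established by NTK theory for wide Gaussian networks with a positive definite limiting kernel \cite{JGH,Lee}.

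\begin{thm}\label{thm:three}
Consider a network of depth $L\ge4$ with an admissible nonlinearity, hidden widths at least $3$, and $n_{L-1}\ge N\ge n_0+3$. For almost all inputs and labels, and almost every initialization in $\mathcal B$, the following holds. For every $\theta^*\in\M$ and all $\varepsilon,\delta>0$, there are a time $T$ and a piecewise continuous perturbation with
\[
|u_1|,|u_2|,|u_3|\le\delta,\qquad u_4=\cdots=u_N=0,\qquad u(t)=0\ \text{ for }t>T,
\]
such that the solution of \eqref{eq:ls} converges to a point of $\M$ at distance at most $\varepsilon$ from $\theta^*$.
\end{thm}

Thus every nondegenerate interpolant is approximated by limits of gradient flow with labels that are uniformly close to the true ones, and eventually equal to them. The consequence for generalization is the opposite of the one in Section \ref{sec:limit}.

\begin{cor}\label{cor:test}
In Theorem \ref{thm:three}, assume that $n_{L-1}\ge N+N'$. Given any $N'$ distinct inputs outside the dataset and any $N'$ real values, the perturbation can be chosen so that the final network fits the true training labels exactly and takes the given values at the new inputs up to an error $\varepsilon$.
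\end{cor}

\begin{rem}
There is no conflict with \cite{JGH}, where the time horizon is fixed before the widths tend to infinity. Our time $T$ depends on the widths, and the two limits do not commute.
\end{rem}

\begin{rem}
The labels themselves need not move. Suppose that each of $x_1,x_2,x_3$ appears twice, with the slightly inconsistent labels $y_i\pm\delta$. Giving the two copies the weights $(1\pm u_i(t)/\delta)/2$ produces exactly \eqref{eq:ls}. The relative weights of three pairs of duplicates therefore suffice to select the final network.
\end{rem}

\section{Conclusion}
For general training directions, the NTK limit confines a network to $N$ dimensions. We have shown that a finite network can reach all of its $P$ dimensions, and that three slightly perturbed labels can select any nondegenerate minimum of a deep regression problem. Any description of the implicit bias of these networks which tolerates small time-dependent label errors must therefore restrict the duration of training or the structure of the errors.

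Our results are qualitative. The perturbation is computed from the initialization, and we give no bound on its duration. Finding how this duration depends on the width and on the target is the main open question. Softplus and the exact GELU are not covered, and we do not know whether fewer than three labels suffice.

\appendix
\section{Appendix}
We first establish four lemmas, then Propositions \ref{prop:rank} and \ref{prop:walls}, and finally the two theorems.

Parameters and inputs will often be complex, and the dot product is then extended bilinearly. A pair $(\theta,x)$ is \emph{regular} if, computing the layers in order, no hidden preactivation falls in $\Pol$. Real pairs are regular. Removing a proper analytic subset from a connected complex manifold leaves a dense connected open set. Applying this layer by layer, we see that in a connected holomorphic family of parameters and inputs, the regular points form a dense connected open set as soon as there is one. The same holds if we also impose $\det\Theta_J\neq0$. Holomorphic identities extend to all of such a set. \emph{Generic} means ``in a dense open subset''.

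We also use three standard facts.
\begin{enumerate}
\item[(i)] The zero set of a nonzero real-analytic function $g$ on a connected manifold is covered by countably many connected analytic hypersurfaces, and hence is null. (In a chart, take the components of the sets $\{\partial^a g=0,\ \nabla\partial^a g\ne0\}$.)
\item[(ii)] Removing a closed $\mathcal H^{d-1}$-null set from a connected $d$-manifold leaves it connected.
\item[(iii)] If $\mathcal H^k(A)=0$ and $F$ is a smooth map to $\R^m$, $m\le k$, then $\mathcal H^{k-m}(A\cap F^{-1}(y))=0$ for almost every $y$ \cite[2.10.25]{Federer}.
\end{enumerate}
The nullity conditions that we impose on the dataset are Borel conditions, because Hausdorff content is upper semicontinuous on compact sets. By Fubini's theorem, we may thus choose first $x_2,\ldots,x_N$, then $x_1$, then $y$. We always assume that the inputs are distinct and that $\hat x_i\cdot\hat x_j\ne0$ for all $i,j$. Since $\beta>0$, the $\hat x_i$ are then pairwise non-parallel.

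\subsection{Independence of the Features}

\begin{lem}\label{lem:features}
(a) Let $z_1,\ldots,z_m\in\R^n$ be distinct and let $v\in\R^n\setminus\{0\}$. The following functions of $w=(W,b)\in\R^{n+1}$ are linearly independent:
\[
1,\quad\sigma(w\cdot\hat z_1),\ \ldots,\ \sigma(w\cdot\hat z_m),\quad (W\cdot v)\,\sigma'(w\cdot\hat z_1).
\]
(b) If the hidden widths are at least $2$ and $n_{L-1}\ge N$, the set $G$ of hidden parameters for which $\varphi(x_1),\ldots,\varphi(x_N)$ are independent is open and connected, and its complement is null.
\end{lem}

\begin{proof}
(a) A linear relation extends to complex $w$. Let $\zeta\in\Pol$. At a generic point of the hyperplane $w\cdot\hat z_1=\zeta$, the last function has a pole of higher order than all the others, so its coefficient is zero. The hyperplanes $w\cdot\hat z_l=\zeta$ then eliminate the functions $\sigma(w\cdot\hat z_l)$ one by one.

Recall that $m$ independent analytic functions, evaluated at $m$ points, give an invertible matrix for almost every choice of the points. Hence (a) has the following consequence, which we use repeatedly: one generic neuron per layer keeps distinct inputs distinct, and $m$ generic neurons in the last hidden layer then make the features of $m$ inputs independent.

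(b) Only connectedness remains to be shown; the argument is in the spirit of \cite{Nguyen}. An open set with connected projection and connected fibers is connected, so we can proceed layer by layer. Given distinct points in one layer, the parameters of the next layer that merge two of them lie in a finite union of products of at least two proper analytic sets. By (i) and (ii), the other parameters form a connected set.

In the last hidden layer, we need the vectors $(\sigma(w_k\cdot\hat z_i))_{i\le N}$ to span $\R^N$ together with the constant vector. Given such a configuration, order the neurons so that the last $N-1$ form a basis with the constant vector. Move the neurons one at a time, in this order, to new positions $w'_k$. While the $s$-th basis neuron moves, at least $s$ neurons are already at their new positions. By (a), for almost every $w'$, these complete the constant vector and the $N-1-s$ unmoved basis neurons to a spanning family. Every configuration is thus connected to almost every $w'$.
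\end{proof}

\subsection{Training in Complex Time}
Our first tool carries an obstruction along one vector field, through the singularities of the others.

\begin{lem}\label{lem:transport}
Let $\mathcal D(\theta)$ be the span of the brackets of a family of holomorphic vector fields on an open set $\Omega\subset\C^P$. Let $Y$ be a member of the family which is holomorphic on a possibly larger open set, and let $\theta(t)$ be an integral curve of $Y$ in that set, defined on a disc $\Delta\subset\C$. Assume that $\Delta'=\{t:\theta(t)\in\Omega\}$ is connected. If $t_0\in\Delta'$ and $\nu_0\cdot\mathcal D(\theta(t_0))=0$, then the solution of
\[
\partial_t\nu=-DY(\theta(t))^T\nu,\qquad\nu(t_0)=\nu_0,
\]
is holomorphic on all of $\Delta$, and $\nu(t)\cdot\mathcal D(\theta(t))=0$ for all $t\in\Delta'$.
\end{lem}

\begin{proof}
The equation is linear with holomorphic coefficients on $\Delta$. For any bracket $B$, we have $\partial_t(\nu\cdot B)=\nu\cdot[Y,B]$ on $\Delta'$. All derivatives of $\nu\cdot B$ hence vanish at $t_0$, and $\nu\cdot B=0$ on $\Delta'$.
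\end{proof}

In particular, $\dim\mathcal D$ is constant along the integral curves of the family within $\Omega$.

Our second tool extracts information from the singularities. Let $\Lambda$ be the finite set of quotients of two limit directions of $\Pol$. We call a complex vector \emph{separated} if its entries are nonzero and no quotient of two different entries lies in $\R_{>0}\Lambda$. This is a generic condition.

Given $\nu\in\C^P$, a dot denotes the derivative with respect to $\theta$ in the direction $\nu$, at fixed input. Thus $\dot W^{(\ell)}$ and $\dot b^{(\ell)}$ are the components of the block $\nu^{(\ell)}$, and for $\ell\ge1$,
\begin{equation}\label{eq:dot}
\dot h^{(\ell+1)}_r=\frac1{\sqrt{n_\ell}}\sum_k\Bigl(\dot W^{(\ell)}_{rk}\,\sigma(h^{(\ell)}_k)+W^{(\ell)}_{rk}\,\sigma'(h^{(\ell)}_k)\,\dot h^{(\ell)}_k\Bigr)+\beta\dot b^{(\ell)}_r .
\end{equation}

\begin{lem}\label{lem:poles}
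Let $L\ge3$ and let $\theta(t),x(t),\nu(t)$ be holomorphic on a disc $\Delta\ni0$. Assume that for each $1\le\ell\le L-2$, some column $j_\ell$ of $W^{(\ell)}(t)$ is separated for all $t$. Assume that $h^{(1)}_{j_1}$ is not constant in $t$, and that it is the only preactivation of the first layer in $\Pol$ at $t=0$.

(a) The regular times form an open set with countable complement in $\Delta$, and hence a connected set.

(b) If $\dot f=0$ at all regular times, then $\nu^{(L-1)}\equiv0$. If in addition no weight vanishes identically, then $\nu^{(\ell)}\equiv0$ for all $\ell\ge2$, and $\dot h^{(2)}\equiv0$.
\end{lem}

\begin{proof}
Let $R_0=\Delta$ and let $R_\ell$ be the open set of times at which the layers $1,\ldots,\ell$ avoid $\Pol$. The functions $h^{(\ell+1)}$ and $\dot h^{(\ell+1)}$ are holomorphic on $R_\ell$. Call $t\in R_{\ell-1}$ an \emph{$(\ell,k)$-time} if $h^{(\ell)}_k$ is not constant near $t$ and is the only preactivation of layer $\ell$ in $\Pol$ at $t$.
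\begin{enumerate}
\item Let $s$ be an $(\ell,j_\ell)$-time, with $\ell\le L-2$. Exactly one activation of layer $\ell$ has a pole at $s$. Hence $h^{(\ell+1)}$ and $\dot h^{(\ell+1)}$ are meromorphic at $s$, every $h^{(\ell+1)}_k$ has a pole there, and
\[
h^{(\ell+1)}_{k'}(t)/h^{(\ell+1)}_k(t)\longrightarrow W^{(\ell)}_{k'j_\ell}(s)/W^{(\ell)}_{kj_\ell}(s)\qquad(t\to s).
\]
Near a pole, a meromorphic function takes all values of large modulus. So for each $k$ there are times $t_m\to s$, $t_m\ne s$, with $h^{(\ell+1)}_k(t_m)\in\Pol$. If $h^{(\ell+1)}_{k'}(t_m)\in\Pol$ infinitely often for some $k'\ne k$, the limit above would lie in $\R_{>0}\Lambda$, which is excluded. Therefore $s$ is a limit of $(\ell+1,k)$-times, for every $k$. Starting from $s_1=0$, we obtain an $(\ell,j_\ell)$-time $s_\ell$ for each $\ell\le L-2$.

\item The complement of $R_1$ is countable by assumption. If the complement of $R_\ell$ is countable, with $\ell\le L-2$, then $R_\ell$ is connected. Each $h_k^{(\ell+1)}$ is nonconstant on it, having a pole at $s_\ell$. The complement of $R_{\ell+1}$ is thus countable too. This proves (a).

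\item Let $2\le\ell\le L-1$ and suppose that $\dot h^{(\ell+1)}_r\equiv0$. At an $(\ell,k)$-time, only the $k$-th term of \eqref{eq:dot} can be singular, and $\sigma'(h_k^{(\ell)})$ has a pole of higher order than $\sigma(h_k^{(\ell)})$. So $W^{(\ell)}_{rk}\dot h^{(\ell)}_k$ vanishes at all $(\ell,k)$-times. These accumulate at $s_{\ell-1}$, where this function is meromorphic. Hence $W^{(\ell)}_{rk}\dot h^{(\ell)}_k\equiv0$ for every $k$.

Returning to \eqref{eq:dot}, we find that $\dot W^{(\ell)}_{rk}$ vanishes at all $(\ell,k)$-times, hence identically, and finally that $\dot b^{(\ell)}_r\equiv0$. The case $\ell=L-1$ is the first claim of (b). If no weight vanishes identically, we also get $\dot h^{(\ell)}\equiv0$, and we can descend to $\ell=2$.\qedhere
\end{enumerate}
\end{proof}

\subsection{One Hidden Layer}
In the first layer the poles do not accumulate. We use instead that the neurons of a shallow network evolve independently.

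\begin{lem}\label{lem:shallow}
Let $g(x)=c\sum_{j=1}^{n}a_j\sigma(w_j\cdot\hat x)+\beta b$, with $c>0$. For almost every $(x_2,\ldots,x_{n_0+3})$, the brackets of the fields $\nabla g(x_i)$ span the whole parameter space at generic real parameters.
\end{lem}

\begin{proof}
It suffices to find one regular complex parameter where they span. We may assume that $\hat x_3,\ldots,\hat x_{n_0+3}$ is a basis. Choose $w^*\in\C^{n_0+1}$ such that the numbers $\zeta_i=w^*\cdot\hat x_i$, $i\ge3$, are poles of $\sigma$, not all equal. The affine function $x\mapsto w^*\cdot\hat x$ is then nonconstant. So for almost every $x_2$, the number $w^*\cdot\hat x_2$ is neither a pole of $\sigma$ nor a zero of $\sigma'$.

Write $h_i=w\cdot\hat x_i$. Along $\nabla g(x_2)$, each neuron solves
\[
\partial_ta=c\,\sigma(h_2),\qquad\partial_tw=c\,a\,\sigma'(h_2)\,\hat x_2 .
\]
Let $z(t)$ be the solution with $z(0)=(1,w^*)$. For $i\ge3$, we have $\partial_th_i=ca\sigma'(h_2)\,\hat x_2\cdot\hat x_i\ne0$ at $t=0$. Take distinct small times $t_1,\ldots,t_n$, and consider the integral curve $(a_j,w_j)(t)=z(t-t_j)$, $b(t)=\beta t$. On a small disc containing the $t_j$, these are the only times at which some input is not regular.

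Let $\nu_0$ annihilate the brackets at a regular time, and let $\nu(t)$ be given by Lemma \ref{lem:transport}. Fix $j$, drop it from $a_j$ and $w_j$, and let $(p,q)$ be the components of $\nu$ along $(a,w)$. Since $\nu\cdot\nabla g(x_i)=0$, the function
\begin{equation}\label{eq:bounded}
p\,\sigma(h_i)+a\,\sigma'(h_i)\,q\cdot\hat x_i
\end{equation}
is bounded near $t_j$ for each $i\ge3$. Its highest pole gives $q(t_j)\cdot\hat x_i=0$, and so $q(t_j)=0$.

The Hessian of $g(x_2)$ is block diagonal over the neurons, so the equation for $\nu$ gives $\partial_tq=-c\,\sigma'(h_2)\,p\,\hat x_2$ at $t_j$. With $s=h_i-\zeta_i$, it follows that $a\,q\cdot\hat x_i=-p(t_j)s+O(s^2)$. If $\zeta_i$ is a pole of order $m$, then $s\sigma'(h_i)/\sigma(h_i)\to-m$, and \eqref{eq:bounded} equals
\[
\sigma(h_i)\bigl((1+m)\,p(t_j)+o(1)\bigr).
\]
Hence $p(t_j)=0$. As $(p,q)$ solves a closed linear equation, it vanishes identically. This holds for every neuron, and $\nu\cdot\nabla g(x_2)=0$ then shows that the component along $b$ vanishes too. Thus $\nu_0=0$.
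\end{proof}

\subsection{Rank of the Brackets}\label{app:rank}
We now show that the brackets of $(Y_i)_{i\in I}$ generically span $\T$.

\begin{proof}[Proof of Proposition \ref{prop:rank}]
Let the inputs satisfy Lemma \ref{lem:shallow}, which settles the case $L=2$. Assume $L\ge3$. Let $\Omega$ be the set of $\theta\in\C^P$ that are regular for $x_2,\ldots,x_N$ and satisfy $\det\Theta_J\ne0$. It is nonempty by Lemma \ref{lem:features}, and hence dense and connected. Let $\mathcal D\subset\T$ be the span of the brackets of $(Y_i)_{i\in I}$, and let $\Omega'\subset\Omega$ be the dense open set where its dimension takes its maximal value $r$. The set $\Omega'$ contains generic real parameters, and on it $\mathcal D$ is an involutive distribution.

It is enough to prove that $r=P-|J|$. A nonzero $r\times r$ minor of the brackets, multiplied by a power of $\det\Theta_J$, is then the required analytic function. Split $\theta=(\xi,\eta)$ with $\xi=(\theta^{(0)},\theta^{(1)})$, and let $E$ be the space of $\eta$-directions.

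\begin{enumerate}
\item \emph{One field crosses the poles of another.} Fix distinct $i,i'\in I$ and $\zeta\in\Pol$. Let $H$ be the complex hyperplane $h^{(1)}_1(x_{i'})=\zeta$, with normal $e=\nabla h^{(1)}_1(x_{i'})$. We claim that $Y_i$ is defined and $e\cdot Y_i\ne0$ at generic points of $H$.

For $l\ne i'$, the vector $h^{(1)}(x_l)$ and the higher blocks are unconstrained on $H$. Hence $x_l$ is generically regular there, and
\begin{equation}\label{eq:eX}
e\cdot X_l=(\hat x_l\cdot\hat x_{i'})\,\frac{\partial f}{\partial h^{(1)}_1}(x_l)
\end{equation}
is generically nonzero. This proves the claim in setting (F).

In setting (C), let $H'$ be the hyperplane $h^{(1)}_2(x_i)=\zeta$. At some point of $H\cap H'$, the features $(\varphi(x_j))_{j\in J}$ are independent and $\Theta_J$ is invertible. Indeed, set to zero the readout and the outgoing weights of the first two neurons, and take the parameters of the remaining hidden network real and generic. Then $\Theta_J$ is the Gram matrix of independent real features. Both properties thus hold generically on $H\cap H'$ and on $H$.

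Take a generic $\theta\in H\cap H'$; as in \eqref{eq:eX}, we have $e\cdot X_j\ne0$ for $j\in J$. Vary the bias of the second neuron of the first layer. This gives a curve in $H$ along which $\nu=\Pi e$ is holomorphic. If $e\cdot Y_i=\nu\cdot X_i$ vanished identically on $H$, Lemma \ref{lem:poles} with input $x_i$ would give $\nu^{(L-1)}=0$. However,
\[
\nu^{(L-1)}=-\sum_{j\in J}c_j\varphi(x_j),\qquad c=\Theta_J^{-1}(e\cdot X_j)_{j\in J}\ne0 .
\]
This contradiction proves the claim.

\item \emph{New directions.} We show that on $\Omega'$,
\begin{equation}\label{eq:new}
\Pi v\in\mathcal D\qquad\text{for }v\in E\text{ and for }v=\nabla h^{(2)}_k(x_{i'}),\ k\le n_2,\ i'\in I.
\end{equation}
Fix $i'$, choose $i\in I\setminus\{i'\}$, and let $\theta(t)$ be the integral curve of $Y_i$ through a generic point of $H$. On a small disc, all inputs other than $x_{i'}$ are regular, $\Pi$ is holomorphic and all columns are separated. By Step 1, Lemma \ref{lem:poles} applies with input $x_{i'}$. Its part (a) allows us to use Lemma \ref{lem:transport}.

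Let $\nu_0$ annihilate $\mathcal D$ at a regular time. Its transport $\nu$ satisfies $(\Pi\nu)\cdot X_{i'}=\nu\cdot Y_{i'}=0$. Part (b), applied to $\Pi\nu$, gives $\nu_0\cdot\Pi v=0$ for the vectors $v$ in \eqref{eq:new}. So $\Pi v\in\mathcal D$ at the regular points of these curves. Being transversal to $H$, the curves fill an open set. For any brackets $B_1,\ldots,B_r$, the product $B_1\wedge\cdots\wedge B_r\wedge\Pi v$ therefore vanishes on an open set, and hence on $\Omega$. This proves \eqref{eq:new}.

\item \emph{Setting (F).} Each $h^{(2)}_k$ is a network with one hidden layer, and the parameters of these networks together make up $\xi$. By \eqref{eq:new}, involutivity and Lemma \ref{lem:shallow}, $\mathcal D$ generically contains all $\xi$-directions. It also contains $E$, so $r=P$.

\item \emph{Setting (C): reduction to the first two layers.} We work near a generic real point of $\Omega'$, where the $\varphi(x_j)$, $j\in J$, are independent and all $\sigma'(h^{(2)}_k(x_j))$ are nonzero. Let $M$ be the level set through this point. The constraints defining $M$ can be solved using the readout alone. So $\pi(\xi,\eta)=\xi$ is a submersion on $M$, with vertical space $\T\cap E\subset\Pi E\subset\mathcal D$. An involutive distribution is preserved by the flows of its sections. Hence, locally on $M$, $\mathcal D$ is the preimage of an involutive distribution $\bar{\mathcal D}$ on the space of $\xi$.

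We have $\Pi v=v-\sum_{j\in J}c_j(v)X_j$, and $c(v)$ takes all values in $\R^J$ as $v$ ranges over the readout directions. Applying $\pi$ to \eqref{eq:new}, we first get
\begin{equation}\label{eq:clamped}
\nabla_\xi f_{(\xi,\eta)}(x_j)\in\bar{\mathcal D}(\xi)\qquad\text{for }j\in J\text{ and all nearby }(\xi,\eta)\in M,
\end{equation}
and then $\nabla h^{(2)}_k(x_i)\in\bar{\mathcal D}$ for $i\in I$.

\item \emph{Setting (C): the clamped inputs.} Fix $\xi$, an index $j\in J$ and a vector $\mu$ orthogonal to $\bar{\mathcal D}(\xi)$. Let dots denote derivatives along $\mu$. In \eqref{eq:clamped}, the blocks $\theta^{(2)},\ldots,\theta^{(L-2)}$ range over an open set. For each of their values, the readout can be moved in any direction orthogonal to all the $\varphi(x_l)$, $l\in J$. Since $\dot f(x_j)=\theta^{(L-1)}\cdot\dot\varphi(x_j)$ remains zero, we obtain
\[
\dot\varphi(x_j)\in\operatorname{span}\{\varphi(x_l):l\in J\}.
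\]
The points $z_l=\alpha^{(L-2)}(x_l)$ are distinct. Since $L\ge4$, the block $\theta^{(L-2)}$ belongs to $\eta$. The entry of $\dot\varphi(x_j)$ for a neuron $w=(W,b)$ is thus a fixed multiple of $(W\cdot\dot z_j)\sigma'(w\cdot\hat z_j)$. If $\dot z_j\ne0$, Lemma \ref{lem:features}(a) and $n_{L-1}>|J|$ contradict the above inclusion for generic $\theta^{(L-2)}$. So $\dot\alpha^{(L-2)}(x_j)=0$.

For $\ell\ge2$, we have $\dot\alpha^{(\ell+1)}_k=\sigma'(h^{(\ell+1)}_k)(W^{(\ell)}\dot\alpha^{(\ell)})_k/\sqrt{n_\ell}$. If this vanishes for an open set of $\theta^{(\ell)}$, then $\dot\alpha^{(\ell)}=0$. Descending, we get $\dot\alpha^{(2)}(x_j)=0$, and hence $\dot h^{(2)}(x_j)=0$.

We conclude that $\bar{\mathcal D}$ contains $\nabla h^{(2)}_k(x_i)$ for all $k$ and all $i\in I\cup J=\{2,\ldots,N\}$. By involutivity and Lemma \ref{lem:shallow}, it contains all $\xi$-directions, and so $\mathcal D=\T$.\qedhere
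\end{enumerate}
\end{proof}

\subsection{Absence of Walls}\label{app:walls}
We next show that one more generic input makes the exceptional set too small to disconnect the level sets.

\begin{proof}[Proof of Proposition \ref{prop:walls}]
Fix $x_2,\ldots,x_N$ as in Proposition \ref{prop:rank}. By (i), $Z$ is null and is covered by countably many connected analytic hypersurfaces $S\subset U$ that do not depend on $x_1$. Let $\omega$ be a nonvanishing analytic normal field of such an $S$. Assume that $\nu=\Pi\omega$ is not identically zero on $S$. We first show that the identity
\begin{equation}\label{eq:wall}
\nu(\theta)\cdot\nabla f_\theta(x)=0\qquad\text{for all }\theta\in S,\ x\in\R^{n_0}
\end{equation}
is impossible. Call a hyperplane \emph{special} if its equation is $W^{(\ell)}_{kj}=0$, or $W^{(\ell)}_{kj}=\rho W^{(\ell)}_{k'j}$ with $\rho\in\R$ and $k\ne k'$.

\begin{enumerate}
\item \emph{Suppose that $S$ lies in no special hyperplane.} Complexify $S$ near a point where $\nu\ne0$. No weight vanishes identically on it, and the quotients within a column are nonconstant, hence open maps. So the complexification contains a nearby $\theta$ with $\nu(\theta)\ne0$ at which all columns of all weight matrices are separated. Fix this $\theta$. By continuation, \eqref{eq:wall} gives $\dot f(x)=0$ for all regular $x\in\C^{n_0}$.

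Fix a neuron $j$ of the first layer, with parameters $w_j$. For $\zeta\in\Pol$, consider the point of the first coordinate axis where $h^{(1)}_j=\zeta$. The first column of $W^{(0)}$ is separated. As in Step 1 of Lemma \ref{lem:poles}, for all large $\zeta$ no other preactivation of the first layer lies in $\Pol$ at this point. Apply Lemma \ref{lem:poles} to the lines parallel to the axis near such a point. It gives $\nu^{(\ell)}=0$ for $\ell\ge2$, and $\dot h^{(2)}\equiv0$ as a meromorphic function of $x$. (For $L=2$ this is just $\dot f\equiv0$.)

Now use \eqref{eq:dot} with $\ell=1$. Its highest pole shows that the affine function $\dot h^{(1)}_j=\dot w_j\cdot\hat x$ vanishes on open pieces of infinitely many parallel hyperplanes $h^{(1)}_j=\zeta$. Hence $\dot w_j=0$ for every $j$. The remaining poles give $\dot W^{(1)}=0$, and then $\dot b^{(1)}=0$. So $\nu=0$, a contradiction.

\item \emph{Suppose that $S$ is an open subset of a special hyperplane.} We may take $\omega$ constant, and \eqref{eq:wall} extends to the complex hyperplane and to complex inputs. We claim that $\nu=\omega$, which is obvious in setting (F).

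In setting (C), only one column of one matrix is constrained, and every hidden layer has a neuron whose incoming and outgoing weights are all free. For generic $\theta$ in the hyperplane, Lemma \ref{lem:poles} therefore applies along a line of inputs and gives $\nu^{(L-1)}=0$. Writing $\nu=\omega-\sum_{j\in J}c_jX_j$, this means that
\[
\omega^{(L-1)}=\sum_{j\in J}c_j\varphi(x_j).
\]
At least $n_{L-1}-2\ge|J|$ neurons of the last hidden layer are not involved in the equation of the hyperplane. In their coordinates the left side vanishes, while the features are generically independent. So $c=0$, as claimed.

It follows that $\omega\cdot\nabla f\equiv0$ on the hyperplane. Up to a nonzero constant, this function is
\[
\Bigl(\frac{\partial f}{\partial h^{(\ell+1)}_k}-\rho\,\frac{\partial f}{\partial h^{(\ell+1)}_{k'}}\Bigr)\alpha^{(\ell)}_j,
\]
without the second term for a hyperplane of the first kind. Set all weights above layer $\ell+1$ to zero, except along one path from neuron $k$ to the output. Take an input with nonzero coordinates, and choose the biases so that $\sigma\sigma'\ne0$ at every hidden neuron. The expression is then nonzero, a contradiction.

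\item \emph{Conclusion.} Since \eqref{eq:wall} fails, for almost every $x_1$ the analytic function $\omega\cdot Y_1=\nu\cdot X_1$ is not identically zero on $S$. The field $Y_1$ is then transversal to $S$ at $\mathcal H^{P-1}$-almost every point. By Lemma \ref{lem:transport}, $Z$ is invariant under the flow of $Y_1$. If we had $\mathcal H^{P-1}(Z\cap S)>0$, this flow would sweep out a subset of $Z$ of positive Lebesgue measure. Hence $\mathcal H^{P-1}(Z\cap S)=0$, and (iii) gives the required estimate for $Z\cap S\cap M_y$.

There remain the hypersurfaces with $\Pi\omega\equiv0$, which only occur if $J\neq\emptyset$. On such an $S$, the space $\T$ is tangent to $S$, so the map $\theta\mapsto(f_\theta(x_j))_{j\in J}$ has rank $|J|-1$ on $S$. Its image is null, and $M_y\cap S=\emptyset$ for almost every $y$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Steering the Parameters}
We can now prove the results of Sections \ref{sec:reach} and \ref{sec:regression}.

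\begin{proof}[Proof of Theorem \ref{thm:free}]
We give the construction in both settings. Let $\gamma$ be a path in $M_y$ with $\gamma(0)\notin Z$. For $m$ large, there are connected open sets $O_1,\ldots,O_m\subset M_y$ of diameter less than $\varepsilon$ with $\gamma([\frac{k-1}m,\frac km])\subset O_k$. Set $p_0=\gamma(0)$ and choose $p_k\in(O_k\cap O_{k+1})\setminus Z$ for $0<k<m$. Choose $p_m\in O_m\setminus Z$, equal to $\gamma(1)$ if $\gamma(1)\notin Z$.

By Proposition \ref{prop:walls} and (ii), each $O_k\setminus Z$ is connected. The Chow--Rashevskii theorem joins $p_{k-1}$ to $p_k$ inside it by integral curves of the fields $\pm Y_i$, $i\in I\cup\{1\}$. We run this piece during the interval $[\frac{k-1}mT,\frac kmT]$. In setting (F), the result solves \eqref{eq:train} with a piecewise constant direction of size $O(1/T)$, and it suffices to take $T$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
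We are in setting (C), and $\M\subset M_y$. Let $F(\theta)=(f_\theta(x_i))_{i\le N}$, and let $X$ be the matrix with columns $X_1,\ldots,X_N$.
\begin{enumerate}
\item \emph{Good minima.} Let $\M^\circ$ be the set of global minima whose hidden parameters lie in the set $G$ of Lemma \ref{lem:features}. It is contained in $\M$, and it is path-connected, being a bundle of affine spaces over $G$. The set of parameters that lie in $Z$, or whose hidden part is not in $G$, is null. By (iii), for almost every $y$, the set $\M^\circ\setminus Z$ has full measure in $\M$, and in particular is dense in it. We may hence assume that $\theta^*\in\M^\circ\setminus Z$.

\item \emph{The unperturbed flow.} For $u=0$, the residual $r=y-F(\theta)$ satisfies $\partial_tr=-\Theta r/N$. In a small complex neighborhood of a point of $\M$, the matrix $\Theta$ is close to a positive definite one. There $|r|$ decays exponentially, and $|\partial_t\theta|\le C|r|$. Trajectories starting in a smaller neighborhood thus stay in the first one and converge uniformly. Their limit $\Psi(\theta)$ is holomorphic in $\theta$. On real points, it takes values in $\M$ and is the identity on $\M$, so it is a submersion onto $\M$ near $\M$.

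Composing with the flow at finite times, we see that $\mathcal B$ is open and that $\Psi:\mathcal B\to\M$ is a submersion. For almost every $\theta_0\in\mathcal B$, we therefore have $\Psi(\theta_0)\in\M^\circ\setminus Z$.

\item \emph{The reference path.} Apply the construction of the previous proof to a path in $\M^\circ$ from $\Psi(\theta_0)$ to $\theta^*$. We obtain a piecewise smooth path $\bar\theta:[0,1]\to M_y$ with the same endpoints, whose velocity lies in the range of $X$. If the precision is fine enough, $\Theta$ is positive definite along $\bar\theta$, and $F(\bar\theta)-y$ has entries bounded by $\delta$. Only its first three entries can be nonzero, and it vanishes at both endpoints.

Let the unperturbed flow run until it is within a small distance $\kappa$ of $\Psi(\theta_0)$, and reset the clock to zero. Then use $u(t)=F(\bar\theta(t/T))-y$ for $t\in[0,T]$, and $u=0$ afterwards.

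\item \emph{Tracking.} Set $r=y+u-F(\theta)$ and $Q=X\Theta^{-1}$. Fix a compact neighborhood of the reference path on which $\Theta/N\ge\lambda>0$. Constants below depend on the path and on this neighborhood, but not on $\kappa$ or $T$. We have $\partial_tr=\partial_tu-\Theta r/N$ and $|\partial_tu|\le C/T$. So as long as $\theta$ stays in the neighborhood,
\[
|r(t)|\le C(\kappa e^{-\lambda t}+1/T).
\]
Moreover $\partial_t\theta=Q(\theta)(\partial_tu-\partial_tr)$, while $\partial_t[\bar\theta(t/T)]=Q(\bar\theta)\partial_tu$. The corrected error $A=\theta+Q(\theta)r-\bar\theta(t/T)$ therefore satisfies
\[
\partial_tA=\bigl(Q(\theta)-Q(\bar\theta)\bigr)\partial_tu+\bigl(\partial_tQ(\theta)\bigr)r,\qquad
|\partial_tA|\le\frac CT\bigl(|A|+|r|\bigr)+C|r|^2 .
\]
Gr\"onwall's lemma gives $|\theta(t)-\bar\theta(t/T)|\le C(\kappa+1/T)$ on $[0,T]$. For $\kappa$ small and $T$ large, the trajectory thus never leaves the neighborhood, and $\theta(T)$ is as close to $\theta^*$ as we wish. The flow then converges to $\Psi(\theta(T))\in\M$, which is within $\varepsilon$ of $\theta^*=\Psi(\theta^*)$ by continuity.\qedhere
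\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
By Lemma \ref{lem:features}, some hidden parameters make the features of all $N+N'$ inputs independent. A suitable readout then gives a point $\theta^*\in\M$ whose network function takes the prescribed values. We conclude by Theorem \ref{thm:three} and the continuity of $f_\theta$ in $\theta$.
\end{proof}

\end{document}
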